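# Worst-Case Dose Tolerances for Fluence Weight and Aperture Optimization in VMAT: Algorithms and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the VMAT planning model of Akartunalı, Mak-Hau and Tran. We ask for the smallest tolerance $E$ such that a polynomial-time algorithm can always either prove the voxel dose limits infeasible, or return a machinery-feasible plan that misses no limit by more than $E$. There are $K$ control points, each giving a voxel at most one unit of dose. For polynomially many voxels, and a machine that can move between any two states in a bounded number of steps, we obtain three worst-case answers. i. With prescribed fluence weights, tolerance $O(K^{2/3}\log^{1/3}K)$ is attainable, and this order is optimal unless P = NP. ii. When weights and apertures are optimized simultaneously, tolerance $O(K/\log K)$ is attainable, and this order is optimal under the Gap Exponential Time Hypothesis. iii. If the dose coefficients change by at most $K^{-\alpha}$ between control points, where $0\le\alpha<2$ is rational, fluence map optimization followed by sliding-window sequencing attains $O(K^{1-\alpha/2})$ for the simultaneous problem. Improving this exponent is NP-hard, even with two voxels. The lower bounds use artificial dose matrices.

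*Key words:* OR in medicine; Radiotherapy treatment planning; Integer programming; Lagrangian relaxation; Hardness of approximation.

## 1. Introduction

In volumetric-modulated arc therapy (VMAT), a radiation source circles the patient while a multi-leaf collimator (MLC) reshapes the beam. A plan assigns an aperture and a fluence weight to each control point of the arc. Tumor voxels must receive enough dose, and organs at risk must not receive too much. Since the leaves move at bounded speed, each aperture restricts the next.

Akartunalı, Mak-Hau and Tran [1] gave a mixed-integer model that chooses weights and apertures simultaneously under hard dose limits. A central motivation was that a failed heuristic leaves the planner unsure whether a feasible plan exists. Their model resolves this in principle, but they could solve it exactly only at modest sizes. We determine how accurately the question can be resolved in polynomial time.

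### 1.1 Earlier developments in treatment planning optimization

Column generation heuristics for VMAT appear in [16, 19], and exact branch-and-price in [14]. Balvert and Craft [6] optimize leaf trajectories and dose rates heuristically to match given fluence maps. Chen, Luan and Wang [11] give efficient algorithms for the related problem of fitting a fluence profile with two monotone leaf paths.

The closest positive results use the sliding window of Convery and Rosenbloom [12], in which the leaves sweep across the field once per arc segment [13, 22]. Papp and Unkelbach [18] show that optimizing such sweeps is a convex problem when the dose coefficients are constant on each segment. They leave open how much unrestricted trajectories would gain. Bortfeld [8] analyzes the effect of rotation during a sweep in an idealized geometry.

Without a leaf-speed limit, the problem is close to discrepancy minimization, for which Charikar, Newman and Nikolov [10] proved hardness at the square-root scale. With a speed limit, we know of no earlier matching upper and lower bounds on the attainable dose error.

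### 1.2 Contributions of this paper

1. We give deterministic algorithms that return a plan together with a lower bound on the dose violation of every plan. All machinery constraints hold exactly, and the dose coefficients may be arbitrary.

2. We prove matching worst-case lower bounds. For bounded machine transition time and polynomially many voxels, the results are as follows.

| Setting | Best polynomial-time tolerance | Assumption |
|---|---|---|
| No leaf-speed limit | $\Theta(\sqrt{K\log K})$ | P ≠ NP |
| Speed limit, prescribed weights | $\Theta(K^{2/3}\log^{1/3}K)$ | P ≠ NP |
| Speed limit, free weights | $\Theta(K/\log K)$ | Gap-ETH |
| The same, with coefficients changing by at most $K^{-\alpha}$ | exponent $1-\alpha/2$ | P ≠ NP |

   The first line follows from standard discrepancy techniques and is included for comparison. By the last line, no polynomial-time simultaneous method has a better worst-case exponent than the traditional two-stage method, unless P = NP.

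3. Without complexity assumptions, we find the worst-case order of the gap left by convexifying the machinery constraints. We also show that the three Lagrangian relaxations of [1] can miss an infeasibility of order $K$.

### 1.3 Organization of the paper

Section 2 states the model and the theorems. Section 3 describes our relaxations, and Section 4 converts their solutions into plans. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Formulation and Main Results

### 2.1 Notation and problem description

Let:

- $m$ and $n$ be the numbers of MLC rows and columns, and $K$ the number of control points;
- $V$ be the set of voxels, with dose limits $L_v\le U_v$;
- $D^k_{ijv}\ge0$ be the dose to voxel $v$ from bixel $(i,j)$ at control point $k$, at unit weight;
- $\delta\ge1$ be the integer limit on leaf travel between consecutive control points, and $\Delta>0$ the limit on weight change;
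- $S$ be the input size, with all data rational and all coefficients listed.

We scale the maximum weight to 1 and choose the dose unit so that $\sum_{i,j}D^k_{ijv}\le1$ for all $k$ and $v$. Every dose then lies in $[0,K]$. Logarithms are to base 2. Three parameters enter our bounds:

$$\tau=\left\lceil\max\{n/\delta,\,1/\Delta\}\right\rceil,\qquad h=\lceil\log (2|V|)\rceil,\qquad \rho=\max_{k,v}\sum_{i,j}\left|D^{k+1}_{ijv}-D^k_{ijv}\right|.$$

### 2.2 The formulation

At control point $k$, row $i$ exposes the columns $\ell^k_i<j\le r^k_i$, and the fluence weight is $z^k$. A *plan* consists of integers $\ell,r$ and reals $z$ satisfying the machinery constraints of [1]:

$$0\le \ell^k_i\le r^k_i\le n,\tag{1}$$

$$\ell^k_i\le r^k_{i'}\quad\text{for }|i-i'|=1,\tag{2}$$

$$|\ell^{k+1}_i-\ell^k_i|\le\delta,\qquad |r^{k+1}_i-r^k_i|\le\delta,\tag{3}$$

$$0\le z^k\le1,\qquad |z^{k+1}-z^k|\le\Delta.\tag{4}$$

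All our results hold with or without the interleaf constraints (2). The dose and its *violation* are

$$d_v=\sum_k z^k\sum_i\sum_{\ell^k_i<j\le r^k_i}D^k_{ijv},\qquad \operatorname{viol}(d)=\max_{v}\max\{0,\,L_v-d_v,\,d_v-U_v\}.$$

The function viol is convex and 1-Lipschitz in the maximum norm. Let OPT be the least violation of a plan. We do not treat the dose-volume counting variables of [1].

In the *simultaneous* problem, $\ell$, $r$ and $z$ are all variables. With *prescribed weights*, a vector $z$ satisfying (4) is part of the input.

**Definition 2.1** *An algorithm has tolerance $E$ if it returns a number $LB\le\mathrm{OPT}$ and a plan with violation at most $LB+E$. The problem $\mathrm{GAP}(E)$ is to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>E$.*

If $LB>0$, the prescription is infeasible. Otherwise the returned plan misses no limit by more than $E$. In particular, an algorithm with tolerance $E$ solves $\mathrm{GAP}(E)$.

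### 2.3 Main results

Below, $c$ denotes a positive constant independent of all parameters. Gap-ETH is stated in Section 5.

**Theorem 2.1** *For arbitrary dose coefficients, the following hold.*

*(a) With prescribed weights, tolerance $6(\tau hK^2)^{1/3}$ is attainable in polynomial time. For every fixed $\tau\ge7$, $\mathrm{GAP}(c(\tau hK^2)^{1/3})$ is NP-hard, even with one row, $z\equiv1$ and $|V|\le K^{O(1)}$.*

*(b) In the simultaneous problem, for every integer $B\ge\tau$, tolerance $\tau K/B+3\sqrt{BhK}$ is attainable in time $2^{O(B)}\operatorname{poly}(S)$. Under Gap-ETH, for every fixed $\tau\ge7$ and $a\ge1$, no $O(S^a)$-time algorithm solves $\mathrm{GAP}(c\tau K/(a\log K))$, even with two voxels.*

*(c) In the simultaneous problem with $\delta\ge n$, tolerance $3\sqrt{hK}$ is attainable in polynomial time, and $\mathrm{GAP}(c\sqrt{hK})$ is NP-hard with $|V|\le K^{O(1)}$.*

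For fixed $\tau$ and $|V|\le K^{O(1)}$, taking $B=\max\{\tau,\lceil\log K\rceil\}$ in (b) gives tolerance $O(\tau K/\log K)$ in polynomial time.

**Theorem 2.2** *In the simultaneous problem, tolerance $6K\sqrt{\tau\rho}+3\tau$ is attainable in polynomial time by a plan with $z\equiv1$. Conversely, for every rational $\alpha\in[0,2)$ and every $\eta>0$, $\mathrm{GAP}(K^{1-\alpha/2-\eta})$ is NP-hard on instances with $\rho\le K^{-\alpha}$, two voxels, $n=13$ and $\delta=\Delta=1$.*

The case $\alpha=1$ corresponds to sampling coefficients that are Lipschitz in the gantry angle.

Let CONV be the least violation over the convex hull of the dose vectors of all plans. No convex relaxation of the machinery constraints gives a better bound.

**Theorem 2.3** *(a) With prescribed or free weights, $\mathrm{OPT}\le\mathrm{CONV}+6(\tau hK^2)^{1/3}$. In both settings and for every $\tau\ge7$, there are instances with $K$ arbitrarily large, $\mathrm{CONV}=0$ and $\mathrm{OPT}\ge c(\tau hK^2)^{1/3}$.*

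*(b) There are simultaneous instances with two voxels, a $5\times7$ MLC, $K$ arbitrarily large and $\mathrm{OPT}\ge cK$, whose infeasibility is detected neither by the LP relaxation of the linearized Formulation 2.1 of [1] nor by its three Lagrangian duals in [1, Section 4.1].*

## 3. Polyhedral Analysis

We encode the leaves by $p^k_{ij}=[j\le\ell^k_i]$ and $q^k_{ij}=[j\le r^k_i]$, essentially as in [15]. Then $q^k_{ij}-p^k_{ij}$ indicates an open bixel. For an interval $T$ of control points, let $P_T$ be the set of arrays $(p,q)$ with entries in $[0,1]$ such that, whenever the indices exist,

$$p^k_{i,j+1}\le p^k_{ij},\qquad q^k_{i,j+1}\le q^k_{ij},\qquad p^k_{ij}\le q^k_{i'j}\quad(|i-i'|\le1),$$

$$p^k_{i,j+\delta}\le p^{k'}_{ij},\qquad q^k_{i,j+\delta}\le q^{k'}_{ij}\quad(|k-k'|=1).$$

If (2) is absent, only $i'=i$ is used. The next statement is the standard integrality property of order polytopes [21].

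**Proposition 3.1** *$P_T$ is the convex hull of the leaf trajectories on $T$ satisfying (1)–(3). A rational point of $P_T$ can be decomposed into such trajectories in polynomial time.*

**Proof.** For 0/1 arrays, the inequalities restate (1)–(3). Each inequality compares two coordinates. Hence, for $\theta\in(0,1]$, replacing entries at least $\theta$ by 1 and the others by 0 gives a 0/1 point of $P_T$. Averaging over uniform $\theta$ recovers the original point, and at most $2mn|T|+1$ distinct points occur. □

Divide the arc into consecutive blocks of $B$ control points, the last possibly shorter. Let $Q_b$ be the convex hull of the dose vectors of plans on block $b$ alone, and define

$$LB_B=\min\Big\{\operatorname{viol}(d): d\in\sum_b Q_b\Big\}.$$

Restricting plans to blocks shows that $LB_B\le\mathrm{CONV}\le\mathrm{OPT}$.

**Proposition 3.2** *One can compute $LB_B$, together with distributions over block plans whose expected total dose attains it. This takes polynomial time with prescribed weights, and time $2^{O(B)}\operatorname{poly}(S)$ in the simultaneous problem.*

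**Proof.** For fixed weights $\zeta$ on a block $T$, the convex hull $Q_b(\zeta)$ of its dose vectors is a linear image of $P_T$. With prescribed weights, $LB_B$ is therefore a linear program of polynomial size.

The weight polytope (4) on a block has fewer than $4B$ inequalities. It has at most $16^B$ vertices, which can be enumerated. For fixed leaves the dose is linear in the weights, so $Q_b$ is the convex hull of the sets $Q_b(\zeta)$ over these vertices. Following Balas [5], introduce multipliers $\theta_\zeta\ge0$ summing to 1 and a point of $\theta_\zeta P_T$ for each vertex. This gives a linear program of the stated size.

In both cases, Proposition 3.1 supplies the distributions. □

## 4. Solution Methodologies

### 4.1 Selecting and joining block plans

The following selection rule uses the method of pessimistic estimators [20].

**Proposition 4.1** *Let $X_b\in[0,B_b]^V$ be random vectors with explicitly listed rational distributions, where $B_b\le B$ and $\sum_bB_b=K$. In polynomial time one can select a value $x_b$ of each $X_b$ so that*

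$$\Big\|\sum_b(x_b-\mathbb EX_b)\Big\|_\infty\le3\sqrt{BhK}.$$

**Proof.** If $K<4Bh$, any selection works, since its error is at most $K$. Otherwise let $\lambda=1/\lceil\sqrt{BK/h}\,\rceil\le1/(2B)$. Take the $X_b$ independent and set

$$\Phi=\sum_{v\in V}\sum_{\sigma=\pm1}\prod_b\big(1+\sigma\lambda(X_{bv}-\mathbb EX_{bv})\big).$$

Then $\mathbb E\Phi=2|V|$. After some $X_b$ are fixed, the conditional expectation is obtained by deleting the remaining factors. We can thus fix them one at a time so that finally $\Phi\le2|V|$.

Every product is positive, hence at most $2|V|$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\Big|\sum_b(x_{bv}-\mathbb EX_{bv})\Big|\le\frac h\lambda+\lambda BK\le2\sqrt{BhK}+h\le3\sqrt{BhK}.\qquad\square$$

Call the leaf positions and weight at one control point a *state*.

**Proposition 4.2** *Any two states satisfying (1), (2) and $0\le z\le1$ can be joined in $\tau$ steps subject to (1)–(4).*

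**Proof.** Interpolate linearly and round the leaf positions down. Both operations preserve (1) and (2). An unrounded position moves by at most $n/\tau\le\delta$ per step. As $\delta$ is an integer, the rounded position also moves by at most $\delta$. The weight moves by at most $1/\tau\le\Delta$. □

As in Baker's approximation schemes [4], we now solve on blocks and pay for their boundaries.

**Algorithm 1** (block length $B\ge\tau$)

1. Compute $LB_B$ and the distributions of Proposition 3.2.
2. Select one plan per block by Proposition 4.1.
3. In every block but the last, overwrite the final $\tau-1$ states by Proposition 4.2, so as to reach the first state of the next block. Prescribed weights are left unchanged.

**Proof of the upper bounds in Theorems 2.1 and 2.3(a).** The first state of a block is never overwritten, so Algorithm 1 returns a plan. Step 3 alters at most $\tau K/B$ control points, each changing a voxel's dose by at most 1. The violation is therefore at most

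$$LB_B+\tau K/B+3\sqrt{BhK}.\tag{5}$$

This gives Theorem 2.1(b).

If $K\ge\tau h$, take $B=\lceil(\tau^2K/h)^{1/3}\rceil\ge\tau$. The last two terms of (5) total at most $(1+3\sqrt2)(\tau hK^2)^{1/3}$. If $K<\tau h$, the claimed tolerance exceeds $K$, so any plan suffices, with $LB$ equal to its violation minus $K$. This gives Theorems 2.1(a) and 2.3(a).

For Theorem 2.1(c), take $B=1$. A closed aperture gives zero dose, so a dose delivered with weight below 1 is a convex combination of doses delivered with weight 1. We may therefore compute $LB_1$ with $z\equiv1$. When $\delta\ge n$, the selected apertures already form a plan, and Step 3 is omitted. □

### 4.2 The two-stage method

We use the classical sliding window [12, 13, 18] and compare it with the optimum over all trajectories and weights.

**Proof of the upper bound in Theorem 2.2.** Compute $LB_1$ with $z\equiv1$, obtaining $(p^k,q^k)\in P_{\{k\}}$ for every $k$. Divide the arc into blocks of length $B$. Between blocks, all leaves rest at position 0.

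Consider a block of length $b\le B$. If $b\le2\tau$, keep the leaves closed, at a dose error of at most $2\tau$. Otherwise put $b'=b-2\tau$, let $(\bar p,\bar q)$ be the block average of $(p^k,q^k)$, and define

$$A_{ij}=\lceil b'(1-\bar p_{ij})\rceil+\lceil j/\delta\rceil,\qquad C_{ij}=\lceil b'(1-\bar q_{ij})\rceil+\lceil j/\delta\rceil.$$

At the $t$-th control point of the block, for $t\le b'+\tau$, set

$$\ell_i=|\{j:A_{ij}\le t\}|,\qquad r_i=|\{j:C_{ij}\le t\}|.$$

Both arrays are nondecreasing in $j$ and increase strictly when $j$ increases by $\delta$, which gives (3). The inequalities $\bar p_{ij}\le\bar q_{i'j}$ imply $C_{i'j}\le A_{ij}$, which gives (1) and (2). All leaves start from 0 at $t=0$ and reach $n$ by $t=b'+\tau$. In the last $\tau$ steps they return to 0 together, closed.

Bixel $(i,j)$ is open at $A_{ij}-C_{ij}$ control points. This is within 1 of $b'(\bar q_{ij}-\bar p_{ij})$, hence within $2\tau+1$ of its fractional exposure $b(\bar q_{ij}-\bar p_{ij})$. Freezing the coefficients at their first value in the block changes the delivered dose and the fractional dose by at most $\rho b^2/2$ each. The error on the block is thus at most $3\tau+\rho b^2$, and the total error is at most

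$$3\tau\lceil K/B\rceil+\rho BK.$$

Take $B=\min\{K,\lceil\sqrt{\tau/\rho}\,\rceil\}$, with $B=K$ if $\rho=0$. Since $\rho\le2$, the error is at most $6K\sqrt{\tau\rho}+3\tau$. □

## 5. Hardness Results

We reduce from 3-CNF formulas with $\nu$ variables and $\mu$ clauses. Every clause has three distinct variables, and $\nu\le3\mu$.

By [3, 17], there are constants $\gamma>0$ and $\omega$ for which the following *bounded gap problem* is NP-hard. Each variable occurs in at most $\omega$ clauses, and one must distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma\mu$ clauses.

Gap-ETH, due to Dinur and to Manurangsi and Raghavendra, asserts that for some $\varepsilon,\beta'>0$, no $O(2^{\beta'\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $O(\nu)$ clauses from those that are not $(1-\varepsilon)$-satisfiable [9, Conjecture 2.5]. The occurrence reduction of [17] has linear size. So under Gap-ETH, for suitable $\gamma,\omega$ and some $\beta>0$, the bounded gap problem has no $O(2^{\beta\mu})$-time algorithm.

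All our instances have $\Delta=1$. Rows carrying coefficients are separated by spacer rows with zero coefficients. Keeping the spacers fully open satisfies (2), and no lower bound on OPT below uses (2).

We specify two voxels by a signed array $w^k_{ij}$, a scale $\Gamma$ and a threshold $\Theta$:

- The tumor voxel has coefficients $\max\{w,0\}/\Gamma$ and lower limit $\Theta/\Gamma$.
- The organ voxel has coefficients $\max\{-w,0\}/\Gamma$ and upper limit 0.

Their other limits are vacuous. The *score* of an opening is the sum of its entries of $w$. The *profit* at control point $k$ is $z^k$ times the total score of the rows, so it is at most the positive part of that score. The total profit is $\Gamma$ times the difference of the two doses. Hence

$$\text{a plan with violation }E\text{ has profit at least }\Theta-2\Gamma E.\tag{6}$$

Conversely, a plan meets both limits if it has profit $\Theta$ and exposes no negative entry while the beam is on.

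### 5.1 Slowly varying coefficients

Here $n=13$ and $\delta=1$. Switching the beam off lets all rows cross an organ bixel at once. We encode a truth assignment in the times at which this happens.

For a set $C$ of pairwise nonadjacent columns, let $w_C$ equal 1 on $C$ and $-2$ elsewhere. An opening scores 1 if it is a single column of $C$, and at most 0 otherwise.

Number the literals so that $x_i$ is $2i-1$ and $\neg x_i$ is $2i$. Use one *clock row* and one row per clause. Put

$$H=\mu+1,\qquad F=2\mu+1,\qquad \Pi=\nu F+1.$$

The *background* array is $Hw_{\{1,3\}}$ in the clock row and $w_{\{1,3,6,8,11,13\}}$ in each clause row. Its maximum score is $F$.

For $t=0,\dots,2\nu$, the *probe* $\pi_t$ equals $\Pi w_C$ in each of these rows, with $C$ chosen as follows.

- In the clock row, $C=\{1\}$ if $t\equiv0\pmod4$, $C=\{3\}$ if $t\equiv2\pmod4$, and $C=\{1,3\}$ if $t$ is odd.
- In the row of a clause with literals $t_1,t_2,t_3$, the set $C$ has one column for each $e\in\{1,2,3\}$. It is $5e-4$ if $t<t_e$, and $5e-2$ if $t\ge t_e$.

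**Proposition 5.1** *Consider $J$ consecutive control points carrying the background, with $\pi_0,\dots,\pi_{2\nu}$ added at distinct control points in this order. If the formula is unsatisfiable, their total profit is at most*

$$JF+(2\nu+1)\Pi(\mu+1)-\nu F-1.$$

**Proof.** The profit at a control point is at most $F$, or $F+\Pi(\mu+1)$ at a probe. Call the shortfall its *loss*. We show that a total loss below $\nu F+1$ yields a satisfying assignment.

At each probe, the clock and every clause row expose a single column of their set $C$, since otherwise the loss is at least $\Pi$. Call a control point *dark* if the clock's opening is neither $\{1\}$ nor $\{3\}$. No probe is dark.

Between probes $2i-2$ and $2i$, the clock moves from one of these openings to the other, so there is a dark point. Each dark point loses at least $H$, and two lose at least $2H=F+1$. If there is only one, the speed limit forces the clock's opening there to be $\{2\}$. The score is then at most $-2H+\mu<0$, and the loss is at least $F$.

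It follows that each of these $\nu$ intervals has exactly one dark point, and that all other control points lose less than 1. At those other points, every clause row exposes a single column of $\{1,3,6,8,11,13\}$.

No two dark points are adjacent. So a clause row changes its column only across a dark point, and by at most 2. It therefore stays in one pair $\{5e-4,5e-2\}$. The probes force it to move between probes $t_e-1$ and $t_e$, so a dark point lies there.

Declare literal $t$ true when a dark point lies between probes $t-1$ and $t$. Exactly one literal of each variable is true, and every clause contains a true literal. □

The bound does not depend on where the probes are placed. We can therefore smooth the instance by averaging over their positions.

**Proof of the lower bound in Theorem 2.2.** A *round* consists of cells $t=0,\dots,2\nu$, each with $2B+1$ control points indexed by $u=-B,\dots,B$. Position $u$ of cell $t$ carries the background plus $\lambda_u\pi_t$, where

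$$\lambda_u=(B-|u|)/B^2.$$

The $\lambda_u$ sum to 1. The array of a round is thus a convex combination of arrays covered by Proposition 5.1. Put

$$\Theta_0=(2\nu+1)\big((2B+1)F+\Pi(\mu+1)\big)-\nu F.$$

If the formula is unsatisfiable, a round has profit at most $\Theta_0-1$.

Suppose it is satisfiable. Each clause row picks a true literal $t_e$ and starts at column $5e-4$. The clock starts at column 1. For each true literal $t$, set $z=0$ at the last control point of cell $t-1$. There the clock, and the clause rows that picked $t$, pass through the middle column of their pair on the way to its other column. Elsewhere $z=1$ and the leaves rest.

This plan attains the maximum score whenever the beam is on. Since $\lambda_B=0$, it loses exactly $F$ at each of the $\nu$ other points. Its profit is $\Theta_0$, and it irradiates no negative entry.

Fill the arc with $R=\lfloor K/((2\nu+1)(2B+1))\rfloor$ rounds. Reverse every second round in time, so that these plans join. Leftover control points carry only the background. Let $\Theta$ be $R\Theta_0$ plus $F$ for each leftover point, and let

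$$\Gamma=26\big(F+\Pi(\mu+1)\big)=O(\mu^3).$$

The dose normalization holds because $\|w_C\|_1\le26$. Consecutive $\lambda_u$ differ by $B^{-2}$ and vanish at the ends of a cell, so $\rho\le B^{-2}$. A satisfiable formula gives $\mathrm{OPT}=0$. By (6), an unsatisfiable one gives $\mathrm{OPT}\ge R/(2\Gamma)$.

Finally, fix an integer $q>\max\{4/\eta,\,2/(2-\alpha)\}$, and set $K=\mu^q$ and $B=\lceil K^{\alpha/2}\rceil$. The instance has polynomial size and $\rho\le K^{-\alpha}$. For large $\mu$,

$$R/(2\Gamma)=\Omega(K^{1-\alpha/2}/\mu^4)>K^{1-\alpha/2-\eta}.\qquad\square$$

This reduction concerns a single linear function of the dose. With prescribed weights, maximizing such a function is a linear program by Proposition 3.1. The hardness thus comes from freeing the weights.

### 5.2 Arbitrary coefficients and free weights

Let $n=\tau\ge7$, $\delta=1$ and $s=\lfloor(\tau-3)/4\rfloor\ge\tau/10$. Define two windows, each with a marked column:

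$$W_0=\{1,\dots,2s+1\},\quad j_0=s+1,\qquad W_1=\{2s+3,\dots,n\},\quad j_1=3s+3.$$

The *guard* $g$ equals 1 on columns $1$, $2s+1$, $2s+3$ and $n$, equals $-3$ on column $2s+2$, and is zero elsewhere. The definitions and the speed limit give three properties.

- **(G1)** The guard scores 2 on $W_0$ and $W_1$, and at most 1 on every other opening.
- **(G2)** Moving from one window to the other takes at least $2s+2$ steps.
- **(G3)** Within $s$ steps of exposing $W_e$, a row has $j_e$ open and $j_{1-e}$ closed.

**Proof of the lower bound in Theorem 2.1(b).** Take an instance of the bounded gap problem with $\mu\ge s$, and use one row per variable. Put $\kappa=7\omega$. A round consists of $G=s(\lceil7\mu/s\rceil+2)\le10\mu$ consecutive pairs of control points, numbered $t=0,\dots,G-1$.

The first point of pair $t$ carries $\kappa g$ in the rows of the variables $i\equiv t\pmod s$. The second points of pairs $s,\dots,s+7\mu-1$ are *clause points*, one for each clause and each of its seven satisfying assignments. If that assignment gives a variable the value $e$, the variable's row carries $1/3$ at $j_e$ and $-1$ at $j_{1-e}$. All other entries are zero.

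Each variable row is guarded every $2s$ control points, including before the first clause point and after the last. Put $\Theta_0=2\kappa\nu G/s+\mu$.

Given a satisfying assignment, hold each row in the window of its truth value. Set $z=1$ at the guards and at the matching clause points, and $z=0$ elsewhere. This earns $\Theta_0$ and irradiates no negative entry.

Now suppose every assignment falsifies at least $\gamma\mu$ clauses. Call a row *faulty* in a round if it exposes neither window at one of its guards, and let $f$ rows be faulty. By (G1), the guards earn at most $2\kappa\nu G/s-\kappa f$.

By (G2), every other row shows the same window at all its guards in the round. Extend these values arbitrarily to an assignment. By (G3), a clause without faulty rows earns at most 1 if it is satisfied, and at most 0 otherwise, because a mismatched clause point has negative score. At most $\omega f$ clauses have a faulty row, and each earns at most 7. The round therefore earns at most

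$$2\kappa\nu G/s-\kappa f+(1-\gamma)\mu+7\omega f=\Theta_0-\gamma\mu.$$

Use $R$ rounds, so that $K=2GR\le20\mu R$. Set $\Theta=R\Theta_0$ and $\Gamma=16\kappa\mu/s\ge4\kappa\lceil\nu/s\rceil$, which ensures the dose normalization. By (6), the two cases give $\mathrm{OPT}=0$ and

$$\mathrm{OPT}\ge\frac{R\gamma\mu}{2\Gamma}\ge c_0\frac{\tau K}{\mu},\qquad c_0=\frac{\gamma}{6400\kappa}.\tag{7}$$

Choose $R=2^{\lceil\beta\mu/(2a)\rceil}$. Then $a\log K\ge\beta\mu/2$, so for $c<\beta c_0/2$ the bound (7) exceeds $c\tau K/(a\log K)$. Since $S=R\operatorname{poly}(\mu)$, an $O(S^a)$-time algorithm would solve the bounded gap problem in time $2^{\beta\mu/2}\operatorname{poly}(\mu)$. This contradicts Gap-ETH. □

### 5.3 Prescribed weights

We amplify the residual of a linear system by test vectors, following the idea of [10], and use the guard to make fractional values costly. The next proposition is proved in the appendix.

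**Proposition 5.2** *For $M\ge2$, one can construct in time polynomial in $M$ a set $\mathcal U\subseteq\{0,1\}^M$ of size $O(M^3)$ such that, for every $y\in\mathbb R^M$,*

$$\max_{u\in\mathcal U}|u^{\mathsf T}y|\ge\|y\|_1\sqrt{\frac{\log M}{24M}}.$$

**Proof of the lower bounds in Theorem 2.1(a) and (c).** From an instance of the bounded gap problem, form a system $Ax=f$ with $M=\nu+\mu$ equations and $N=2M$ unknowns. For each variable, its two literal unknowns sum to 1. For each clause, its three literal unknowns and two private slack unknowns sum to 3. The column sums of $A$ are at most $\omega'=\omega+1$.

A satisfiable formula gives a 0/1 solution. In the other case, read an assignment from the positive literals of a 0/1 vector. Each falsified clause violates its own equation or the equation of one of its variables. So at least $\gamma\mu/\omega\ge\gamma'M$ equations fail, where $\gamma'=\gamma/(4\omega)$. Rounding shows that every $x\in[0,1]^N$ satisfies

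$$\|Ax-f\|_1\ge\gamma'M-\omega'\sum_t\operatorname{dist}(x_t,\{0,1\}).\tag{8}$$

Use one row, with the windows of Section 5.2. The arc has $N$ segments of $B=\tau\lceil\sqrt{M/\log M}\,\rceil$ control points, each followed by $\tau$ points with zero coefficients. Two voxels are defined by placing $g$ at every segment point, with $\Gamma=4$ and $\Theta=2NB$.

For each $u\in\mathcal U$, add a test voxel. During segment $t$, it has coefficient $(u^{\mathsf T}A)_t/\omega'$ at column $j_1$ and zero elsewhere. Both its limits equal $Bu^{\mathsf T}f/\omega'$.

Given a 0/1 solution $x$, hold $W_{x_t}$ during segment $t$, move between segments, and set $z\equiv1$. This meets every limit.

Now assume (8) and take any plan, even one with free weights. Let $E$ be its violation, and let $x_t$ be the average of $z^k\cdot[j_1\text{ is open}]$ over segment $t$. The test voxels give

$$E\ge\frac B{\omega'}\|Ax-f\|_1\sqrt{\frac{\log M}{24M}}.\tag{9}$$

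The *loss* at a segment point is 2 minus its profit. It is at least $1-z^k$, and at least 1 if the opening is not a window. Let $T_t$ be the total loss in segment $t$. By (6), $\sum_tT_t\le8E$.

If both windows occur in segment $t$, then $T_t\ge2s+1$ by (G2). Otherwise choose $e$ so that $W_{1-e}$ does not occur. Each term in the average defining $x_t$ then differs from $e$ by at most its loss, so $|x_t-e|\le T_t/B$. In both cases

$$\operatorname{dist}(x_t,\{0,1\})\le T_t/(2s+1)\le5T_t/\tau.$$

By (8), either $E\ge\gamma'\tau M/(80\omega')$ or $\|Ax-f\|_1\ge\gamma'M/2$. In the second case, (9) and the choice of $B$ also give $E=\Omega(\tau M)$. Finally, $K=O(\tau M^{3/2}/\sqrt{\log M})$ and $h=O(\log M)$, so $(\tau hK^2)^{1/3}=O(\tau M)$. This proves (a).

For (c), take $\delta=n=7$ and $B=1$, and omit the points between segments, so that $K=2M$. A segment cannot contain both windows, so $\operatorname{dist}(x_t,\{0,1\})\le T_t$. Now (8) and (9) give $E=\Omega(\sqrt{M\log M})=\Omega(\sqrt{hK})$. □

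### 5.4 The strength of relaxations

**Proof of the remaining claims of Theorem 2.3.** For (a), use the first construction of Section 5.3 with $N=M$, with $A$ the identity matrix and $f=(\frac12,\dots,\frac12)$. Inequality (8) holds with $\gamma'=1/2$ and $\omega'=1$. So $\mathrm{OPT}\ge c(\tau hK^2)^{1/3}$, whether the weights are free or fixed at 1. The average of the two plans that hold $W_0$ and $W_1$ throughout, with $z\equiv1$, meets every limit. Hence $\mathrm{CONV}=0$.

For (b), apply Section 5.2 with $\tau=7$ to the formula consisting of all eight clauses on three variables. With spacers, there are five rows. By (7), $\mathrm{OPT}=\Omega(K)$ as $R$ grows.

We construct a fractional point of the linearized formulation of [1], with its counting variables set to zero. At each control point, average two states in which the three variable rows show complementary windows.

- At guards, both states have weight 1.
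- For each clause, choose two of its seven points. At each, use the matching state with weight 1 and its complement with weight 0.
- Elsewhere, both states have weight 0.

The tumor receives exactly its lower limit, and the organ receives nothing. Each variable row has aperture variables $(\frac12,\frac12)$ on the two windows throughout, which is the average of two stationary trajectories. The point is therefore feasible for the LP relaxation, with objective value 0. The first Lagrangian bound equals the LP bound [1, Proposition 4.1].

The second relaxation separates the control points, and the third separates the aperture variables from the other variables. In both cases our point lies in the convex hull of the subproblem's feasible set and satisfies the dualized constraints. All three dual bounds are thus nonnegative, whereas certifying infeasibility requires a negative bound. □

## 6. Conclusions

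We determined, under standard complexity assumptions, the worst-case dose tolerance at which the feasibility question of [1] can be answered in polynomial time. For arbitrary coefficients, a leaf-speed limit raises the exponent of $K$ from $1/2$ to $2/3$, and freeing the fluence weights raises it to 1. With free weights and slowly varying coefficients, the two-stage method already attains the best exponent.

These results are asymptotic. The a priori tolerances are too large for clinical use at 180 control points, although the bounds $LB_B$ are valid on every instance and remain to be tested on patient data. Our hard instances use artificial coefficients and allow the beam to switch off in one step. Dose-volume constraints, variable gantry speed, and the best exponent for prescribed weights with slowly varying coefficients remain open.

## Appendix: Detailed Technical Results

**Proof of Proposition 5.2.** By [2], one can construct a sample space of $O(M^2)$ vectors $\sigma\in\{\pm1\}^M$ whose coordinates are unbiased and 4-wise independent. Partition the coordinates into $t=\lceil\log M\rceil$ groups, each of size at most $2M/t$. Apply all $2^t$ groupwise sign changes to every $\sigma$. Let $\mathcal U$ contain the indicator vectors of the positive coordinates and of the negative coordinates of each resulting vector. Then $|\mathcal U|=O(M^3)$.

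For a group $I$, put $Z_I=\sum_{i\in I}\sigma_iy_i$. We have $\mathbb EZ_I^2=\|y_I\|_2^2$ and $\mathbb EZ_I^4\le3\|y_I\|_2^4$. As in [7], Hölder's inequality $\mathbb EZ_I^2\le(\mathbb E|Z_I|)^{2/3}(\mathbb EZ_I^4)^{1/3}$ gives

$$\mathbb E|Z_I|\ge\|y_I\|_2/\sqrt3\ge\|y_I\|_1\sqrt{t/(6M)}.$$

Some $\sigma$ therefore has $\sum_I|Z_I|\ge\|y\|_1\sqrt{t/(6M)}$. After suitable groupwise sign changes, this sum equals $(u-u')^{\mathsf T}y$ for some $u,u'\in\mathcal U$. One of $|u^{\mathsf T}y|$ and $|u'^{\mathsf T}y|$ is at least half of it. □
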